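# POLYA TREE DISTRIBUTIONS CONDITIONED ON MONOTONICITY OR UNIMODALITY

Claude

*Autonomous unpublished manuscript*

A dyadic Polya tree on the unit interval, with Beta$(a_m,a_m)$ splits at level $m$, is stopped at depth $M$ and conditioned to have a monotone or a unimodal density. Its behavior as $M\to\infty$ is studied for parameters that increase strictly to infinity and are of order $m^\beta\rho^m$. If $\sum 4^m/a_m<\infty$, the conditioned priors are tight, and every limit point is a prior with large support on bounded densities of the required shape. Otherwise the priors collapse. The nonincreasing tree tends to a point mass at $0$. The unimodal tree tends to a point mass at $1/3$ or at $2/3$, each with probability $1/2$. For $a_m$ of order $m^\beta$ with $\beta>1$, collapse is shown to persist under centering distributions such as the normal, and after any fixed sample. The atom is then located by maximizing a Takagi function minus a sum of absolute deviations.

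*Key words and phrases.* Log-concavity, shape constraints, tail-free processes, Takagi function.

**1. Introduction.** Lavine (1994, Section 3) combines a finite Polya tree with knowledge of shape by conditioning: a draw is discarded unless some monotone, or unimodal, density is consistent with it. His example has four cells and retains 818 of 1000 draws. Without a constraint, the depth of a tree is a matter of numerical accuracy, and Kraft's (1964) condition $\sum 1/a_m<\infty$ ensures that there is a limiting density. We ask what becomes of the *conditioned* tree as the depth grows.

For the regularly growing parameters in (1) below, the answer depends on $\sum 4^m/a_m$. Section 2 studies monotone trees. Section 3 shows that the conditioned priors remain nondegenerate when the series converges. Section 4 shows that they collapse to point masses when it diverges, as it does for the customary $a_m=m^2$, and that unimodality then places the atom at a tercile. Section 5 allows a centering distribution and data, for polynomial parameters with $\sum 1/a_m<\infty$.

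The closest earlier work is that of Zhou, Ray, Pati and Bhattacharya (2020). They show that certain normal priors with banded correlations, when truncated to an orthant, move marginal mass away from zero as the bandwidth grows, and they connect this with bias in monotone regression. The same kind of repulsion is at work here. We have found no earlier result giving a threshold for collapse, or the location of the mode, for conditioned Polya trees.

Let $\Omega=[0,1)$. A *cell* of level $m$ is an interval $[i2^{-m},(i+1)2^{-m})$, and a *leaf* is a cell of level $M$. The *knots* are the points $i2^{-M}$, $0<i<2^M$. Each knot $t$ is the midpoint of one cell $B_t$, and its level $j(t)$ is the level of the halves of $B_t$. A knot is *inside* an interval if it belongs to the interior.

DEFINITION 1. Let the $Y_t\sim\mathrm{Beta}(a_{j(t)},a_{j(t)})$ be independent. Let $\mathcal P$ give the fraction $Y_t$ of the mass of $B_t$ to its left half and be uniform on each leaf, and let $f$ be its density. Then $Q_M$ is the law of $f$ given that $f$ is unimodal, and $Q_M^\downarrow$ is its law given that $f$ is nonincreasing. The midpoint of the modal leaf is $X$.

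Cell averages of a unimodal or monotone density have the same shape, so this is Lavine's conditioning event. We assume throughout that, for some real $\beta$ and some $\rho\ge1$,

$$0<a_1<a_2<\cdots,\qquad a_m\to\infty,\qquad a_m\asymp m^\beta\rho^m. \tag{1}$$

Put $A_l=a_1+\cdots+a_l$. The depth $M$ is always large. Positive constants $c,C$ may depend on $(a_m)$, but not on $M$ or on the modal leaf.

Define the *jumps* $y_t=\log f(t-)-\log f(t)$, and put $d_t=|y_t|$. Let $D(I)$ be the sum of the $d_t$ inside the interval $I$. We write $D$ alone for the whole cell under discussion. Three facts are used repeatedly.

1. *The jumps have an explicit density.* Let $\chi(z)=2\log\cosh(z/2)$, so that $\chi'(z)=\tanh(z/2)$ and $|z|-2\le\chi(z)\le|z|$. The logit $Z_t$ of $Y_t$ has density $\kappa_j^{-1}e^{-a_j\chi(z)}$, where $j=j(t)$ and $\kappa_j\le\kappa_1$. It is a function of the jumps inside $B_t$ and vanishes when they do. The derivative $\partial Z_t/\partial y_s$ is the conditional probability, within the half of $B_t$ containing $s$, of the part between $s$ and the outer endpoint. It equals 1 when $s=t$. If $\Lambda_t$ is the tent function of height 1 on $B_t$, then
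$$0\le \frac{\partial Z_t}{\partial y_s}\le1,\qquad e^{-D(B_t)}\Lambda_t(s)\le\frac{\partial Z_t}{\partial y_s}\le e^{D(B_t)}\Lambda_t(s). \tag{2}$$
The map $y\mapsto Z$ is triangular with unit Jacobian. Hence $y$ has density proportional to $e^{-H}$, where
$$H=\sum_t a_{j(t)}\chi(Z_t).$$
Write $H_B$ for the sum over the knots inside a cell $B$.

2. *The functions $H_B$ are convex.* Indeed, $\chi(Z_t)$ is, up to a constant, twice the log mass of $B_t$ minus the log masses of its halves. These masses may be computed from $f/f(0)$. The log mass of a leaf is then affine in $y$, and that of any cell is convex. In $H_B$ the top cell has a positive coefficient, and any other cell of level $m<M$ has coefficient $2a_{m+1}-a_m>0$.

3. *Fixing the modal leaf fixes the signs of the jumps.* Let $\nu_{B,x}$ be the law of the $d_t$ inside $B$, given that $f$ is unimodal on $B$ with modal leaf $x$. It has the log-concave density proportional to $e^{-H_B}$ on the positive orthant. Sums of the $d_t$ are therefore log-concave [Prékopa (1973)]. A nonnegative log-concave variable $W$ has increasing failure rate, and so satisfies the standard bounds
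$$\mathbb EW^2\le2(\mathbb EW)^2,\qquad \mathbb EW\le2\operatorname{median}(W),\qquad \Pr[W>u\,\mathbb EW]\le e^{1-u} \tag{3}$$
[see Barlow and Proschan (1975)].

**2. Monotone trees.** Let $\mu_l$ be $\nu_{B,x}$ when $B$ has level $l$ and $x$ is its first leaf. Increasing cells are reflections of decreasing ones and need no separate treatment. Put
$$\sigma_l=\mu_l[D],\qquad \sigma=\sigma_0,\qquad \Gamma_k=\sum_{j=k}^M\frac{4^j}{a_j},\qquad \Gamma=\Gamma_1 .$$
Thus $\sigma$ is the mean of $\log(\max f/\min f)$ under $Q_M^\downarrow$.

Under $\mu_l$ we have $Z_t\ge d_t$, and every term of $H_B$ is nondecreasing in every $d_t$. For a knot of level $j$, therefore,
$$\partial H_B/\partial d_t\ge a_j\tanh(d_t/2). \tag{4}$$
Tilt the conditional law of $d_t$, given the other jumps, by $e^{\lambda d_t}$, where $0\le\lambda\le a_j/2$. By (4), the result is stochastically smaller than the law with density proportional to $e^{\lambda z-a_j\chi(z)}$ on $z>0$. This density has its mode at or below $\min(C\lambda/a_j,\log3)$. Its logarithm is concave, with second derivative at most $-ca_j$ on $[0,3]$. Consequently
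$$\text{the tilted conditional mean of } d_t \text{ is at most } C(a_j^{-1/2}+\lambda/a_j). \tag{5}$$

LEMMA 1. *We have*
$$\sigma\ge\frac{2^M-1}{2A_M},\qquad \sigma^2\ge\frac14\sum_{j=1}^M\frac{2^j}{\sum_{m\le j}2^{-m}a_m}.$$
*In particular, $\sigma\ge2^MM^{-C}$ if $\rho=1$, $\sigma\ge2^{M/2}M^{-C}$ if $\rho\le2$, and $\sigma^2\ge c\Gamma$ if $\rho>2$.*

PROOF. Under $\mu_0$ the marginal density of $d_t$ is nonincreasing, and its value at zero is $p_t=\mathbb E[\partial H/\partial d_t]$. Hence $\mathbb Ed_t\ge1/(2p_t)$. By (2), $p_t\le A_M$, which gives the first bound.

Also, $\partial H/\partial d_t\le\frac12\sum_{m\le j(t)}a_mD(B^{m-1})$, where $B^{m-1}$ is the cell of level $m-1$ containing $t$. The average of $p_t$ over the $2^{j-1}$ knots of level $j$ is thus at most $\sigma\sum_{m\le j}2^{-m}a_m$. Apply Jensen's inequality to $1/p_t$ and sum over $j$. □

The next lemma says that $D$ is concentrated. We use the inequality of Brascamp and Lieb (1976), in the form given by Bobkov and Ledoux (2000): under a density proportional to $e^{-U}$ on an open convex set, with $U''$ positive definite,
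$$\operatorname{Var}\phi\le\mathbb E\langle (U'')^{-1}\nabla\phi,\nabla\phi\rangle .$$
Changing coordinates in this inequality to obtain weighted variance bounds on an orthant is a known device [Kolesnikov and Milman (2016); see also Klartag (2013)].

LEMMA 2. *Fix $\eta\in(0,1)$ and $R\ge1$. There is $r=r_M\ge1$, bounded if $\rho>2$ and $o(\sigma/M)$ if $\rho\le2$, such that for $1\le l\le M$ and $u\ge0$,*
$$\mu_l[D\le(1-\eta)\sigma_l-r-u]\le e^{-Ra_lu}, \tag{6}$$
$$\mu_l[D\ge(1+\eta)\sigma_l+r+u]\le e^{-a_lu/4}. \tag{7}$$

PROOF. Let $K$ be large compared with $R$. Call a knot of level $j>l$ *stiff* if $a_j\ge K^2a_l^2$, and *soft* otherwise. Write $D=D'+D''$ for the corresponding sums. For $|\lambda|\le Ra_l$, let $\mathbb E_\lambda$ refer to $\mu_l$ tilted by $e^{\lambda D'}$.

In the coordinates $\sqrt{d_t}$, the negative log density is $V-\sum\log\sqrt{d_t}$, where $V=H_B-\lambda D'$ is convex in $d$. Its Hessian is at least the diagonal matrix with entries $2\,\partial V/\partial d_t+1/d_t$. These entries are at least $1/(2d_t)$. For soft knots this follows from (4). For stiff knots it follows from (4) and
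$$2a_j\tanh(d/2)+1/(2d)\ge c\sqrt{a_j}\ge2|\lambda|.$$
The Brascamp–Lieb inequality, (3) and (5) give
$$0\le\frac{d}{d\lambda}\mathbb E_\lambda D'=\operatorname{Var}_\lambda D'\le8\sum_{\rm stiff}\mathbb E_\lambda d_t^2\le\frac{C}{Ka_l}\,\mathbb E_\lambda D'.$$
Choose $K$ so large that $\mathbb E_\lambda D'$ stays between $(1-\eta)\mathbb E_0D'$ and $(1+\eta)\mathbb E_0D'$. Integration in $\lambda$ yields
$$\log\mu_l[e^{-Ra_lD'}]\le-(1-\eta)Ra_l\,\mu_l[D'],\qquad \log\mu_l[e^{a_lD'/2}]\le(1+\eta)a_l\sigma_l/2.$$

For soft knots, $a_j^{-1/2}\le Ka_l/a_j$. Integrating (5) in $\lambda$ and conditioning successively, we get $\mu_l[D'']\le r$ and $\log\mu_l[e^{a_lD''/2}]\le a_lr/2$, with
$$r=1+CK\max_l\sum_{l<j\le M,\ j\ \rm soft}2^{j-l}\,\frac{a_l}{a_j}.$$
Markov's inequality now gives (6), and together with the Cauchy–Schwarz inequality it gives (7).

It remains to bound $r$. It is bounded if $\rho>2$. If $1<\rho\le2$, a soft level has $j\le2l+O(\log M)$, so $j-l\le M/2+O(\log M)$ and $r\le M^C(2/\rho)^{M/2}$. If $\rho=1$, a soft level has $j=O(l^2)$, so $r=O(2^{M-c'\sqrt M})$ for some $c'>0$. Compare these bounds with Lemma 1. □

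**3. Trees that survive conditioning.** Theorem 1 below says that the conditioned priors do not degenerate when $\sum4^m/a_m<\infty$. The difficulty with unimodality is that $H$ is no longer monotone in the $d_t$, since a jump on one side of the mode can offset a jump on the other. The next two lemmas control this effect. They are also needed for the divergent series with $\rho=4$.

Given a cell $B$ of level $k$ and its modal leaf $x$, let $V_n$ be the cell of level $n\ge k$ containing $x$. For $n>k$, let $U_n=V_{n-1}\setminus V_n$, let $t_n$ be the midpoint of $V_{n-1}$, and put $e_n=d_{t_n}$. The density is monotone on each $U_n$. The knots inside $U_n$, together with $t_n$, form *block* $n$.

LEMMA 3. *Let $\rho\ge4$. There is $c_0>0$ such that, if $1\le k<M$ and $4^{-k}\Gamma_k\le c_0$, then*
$$\nu_{B,x}[D(V_n)]\le C\,2^{-k}\,\Gamma_k^{1/2}\,2^{(k-n)/2},\qquad k\le n\le M.$$

PROOF. We work first on the event $D\le\delta$. The constants $\delta\le1$, $\tau\in[2/3,1)$ and $K\ge1$ will be chosen below, and until then $c$ and $C$ do not depend on them. For a knot $t$ of level $j$ in block $n$, put
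$$c_t=\tau^n\min(1,K2^{j-n}a_n/a_j),$$
and call $t$ *deep* if $c_t<\tau^n$. We bound $\xi H_B$ from below, where $\xi=\sum c_td_t\,\partial/\partial d_t$.

Put $z_n=Z_{t_n}$, $u_n=D(U_n)$, $b_n=u_n+e_n$ and $v_n=D(V_{n-1})=\sum_{i\ge0}b_{n+i}$. Let $w_n$ be the sum of the deep jumps in block $n$. All these sequences vanish for $n>M$. Give them the norm
$$\|b\|^2=\sum_{n>k}\tau^na_nb_n^2.$$
Since $a_{n+i}\ge c3^ia_n$, a shift by $i$ places has operator norm at most $C2^{-i/2}$. On $V_{n-1}$, the logarithm of $f$ differs from the logarithm of its average by at most $\sum_{i\ge0}(|z_{n+i}|+u_{n+i})$, and $e_n$ is at most twice this sum. Hence
$$\|v\|\le C\|b\|\le C(\|z\|+\|u\|). \tag{8}$$

Consider first the knots inside $U_n$. The function $\varphi_t=2^{j(t)}\Lambda_t$ has integral 1. If $B_s\subset B_t$, then $\int\varphi_t\varphi_s\le\varphi_t(s)$, because either $s=t$ or $\varphi_t$ is affine on $B_s$. For any set $J$ of these knots, the Cauchy–Schwarz inequality on $U_n$ therefore gives
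$$\Big(\sum_{t\in J}d_t\Big)^2\le2^{-n}\int\Big(\sum_{t\in J}d_t\varphi_t\Big)^2\le2\sum_{t\in J}2^{j(t)-n}d_t\sum_s\Lambda_t(s)d_s. \tag{9}$$
By monotonicity on $U_n$ and (2),
$$\xi\{a_j\chi(Z_t)\}\ge a_jc_td_t\tanh(|Z_t|/2)\ge c\,a_jc_td_t\sum_s\Lambda_t(s)d_s .$$
Here $a_jc_t\ge c\tau^n2^{j-n}a_n$ for all knots, and $a_jc_t=K\tau^n2^{j-n}a_n$ for deep ones. Use (9) once for all the knots and once for the deep ones. The total contribution of these terms to $\xi H_B$ is at least $c(\|u\|^2+K\|w\|^2)$.

Consider next the knots $t_n$. By (2),
$$z_n=\sum_s\Lambda_{t_n}(s)y_s+O(\delta v_n),\qquad \xi z_n=\sum_sc_s\Lambda_{t_n}(s)y_s+O(\delta\tau^nv_n).$$
For $s$ in block $n+i$, we have $0\le1-c_s/\tau^n\le i(1-\tau)+\mathbf 1\{s\text{ deep}\}$. Thus $\xi z_n=\tau^n(z_n+\epsilon_n)$, where
$$|\epsilon_n|\le C\delta v_n+\sum_{i\ge0}\{i(1-\tau)b_{n+i}+w_{n+i}\},$$
and so $\|\epsilon\|\le C(\delta+1-\tau)\|b\|+C\|w\|$. Since $(z+\epsilon)\tanh(z/2)\ge z^2/4-\epsilon^2$ for $|z|\le1$, these terms contribute at least $\|z\|^2/4-\|\epsilon\|^2$. Now fix $K$ large and $\delta$ and $1-\tau$ small. By (8),
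$$\xi H_B\ge c\|v\|^2\qquad\text{on }\{D\le\delta\}.$$

Integration by parts in $d_t$ shows that $\mathbb E[d_t\,\partial H_B/\partial d_t\mid D\le\delta]\le1$, the boundary term having the favorable sign. Therefore
$$\mathbb E[\|v\|^2\mid D\le\delta]\le C\sum_tc_t\le C\sum_{n>k}\tau^na_n4^{-n}\Gamma_n\le C\tau^ka_k4^{-k}\Gamma_k.$$
For $\rho=4$, the last step uses $\Gamma_n\le\Gamma_k$ and $a_n4^{-n}\le C(1+n-k)^{|\beta|}a_k4^{-k}$. For $\rho>4$, it uses $1\le a_n4^{-n}\Gamma_n\le C$. Keeping one term of $\|v\|^2$, we obtain
$$\mathbb E[D(V_n)^2\mid D\le\delta]\le C\,2^{k-n}4^{-k}\Gamma_k. \tag{10}$$

Finally we remove the conditioning. The sequence $q_i=\Pr[i\delta/2\le D<(i+1)\delta/2]$ is log-concave. If $c_0$ is small, (10) with $n=k$ gives $q_1\le q_0/3$. Then $q_i\le3^{-i}q_0$, so $\Pr[D\le\delta]\ge2/3$. By Chebyshev's inequality, the median of $D(V_n)$ is at most twice the square root of the bound in (10). Apply (3). □

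Define $\ell=M$ if $\rho<4$. If $\rho\ge4$, define $\ell=\lceil C_1\log(2+\Gamma)\rceil$, with $C_1$ a large constant; in this case $\ell=O(\log M)$.

LEMMA 4. *For every cell $B$ of level $k\le\ell$ and every modal leaf, $\nu_{B,x}[D(V_\ell)]\le C$. If $\sum4^m/a_m<\infty$, then also $\nu_{\Omega,x}[D]\le C$.*

PROOF. If $\rho<4$, then $V_\ell$ is a leaf and there is nothing to prove. Otherwise let $h$ be the least positive integer with $4^{-h}\Gamma\le c_0$. Lemma 3 covers $k\ge h$.

For $k<h$, let $\pi$ be the law obtained by imposing the required signs only on the jumps of level greater than $h$. Under $\pi$, the $Z_t$ of level at most $h$ have their unconditioned laws, and Lemma 3 applies to each cell of level $h$. The sum $D^*$ of the jumps of level greater than $h$ thus has mean at most $C2^h$. Moreover $\nu_{B,x}=\pi(\cdot\mid\mathcal E)$, where $\mathcal E$ is the event that the remaining jumps have the required signs.

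Given the other jumps, the remaining ones have density $\prod\kappa_{j(t)}^{-1}e^{-a_{j(t)}\chi(Z_t)}$, and the total exponent is at least $-A_hD(B)$. Integrate over the orthant and use Jensen's inequality for $D^*$. This gives
$$\log\{1/\pi(\mathcal E)\}\le C2^hA_h.$$
By the tail bound in (3), a log-concave $W\ge0$ satisfies $\pi[W\mid\mathcal E]\le\pi[W]\,(2+\log\{1/\pi(\mathcal E)\})$. Hence
$$\nu_{B,x}[D(V_\ell)]\le C2^hA_h2^{(h-\ell)/2},$$
which is bounded if $C_1$ is large.

If the series converges, then $h$ is bounded and $\pi(\mathcal E)\ge c$. On $\mathcal E$,
$$D\le4\sup|\log f|\le4\Big(D^*+\sum_{j(t)\le h}|Z_t|\Big),$$
and the right side has bounded mean under $\pi$. □

THEOREM 1. *Assume (1) and $\sum4^m/a_m<\infty$. Then the $Q_M$ are tight as distributions on $L^1$. Every limit point $Q$ gives probability 1 to unimodal densities bounded away from $0$ and $\infty$. For every continuous, positive, unimodal density $q$ on $[0,1]$ and every $\eta>0$,*
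$$Q\big[\operatorname{ess\,sup}|\log(f/q)|\le\eta\big]>0 .$$
*The same holds for $Q_M^\downarrow$, with "nonincreasing" in place of "unimodal."*

PROOF. By Helly's theorem, the unimodal densities with $|\log f|\le K$ form a compact subset of $L^1$. Since $|\log f|\le D$, Lemma 4 gives the first two assertions.

Fix $k$ so large that $\log q$ oscillates by at most $\eta$ on each cell of level $k$, Lemma 3 applies, and its constant satisfies $C\Gamma_k^{1/2}\le\eta/2$ for all $M$. Let $\bar q$ be the level-$k$ histogram of $q$, and let $B^*$ be a modal cell of $\bar q$. For the unconditioned tree, let $p_1$ be the probability that $f$ is unimodal on a given cell of level $k$, and $p_2$ the probability that it is nonincreasing there. The probability that $f$ is unimodal on $\Omega$ is at most $2^kp_1p_2^{2^k-1}$.

With probability $p_1p_2^{2^k-1}$, the density is unimodal on $B^*$, nondecreasing on each cell to its left and nonincreasing on each cell to its right. Given this, Lemma 3 shows that the jumps of level greater than $k$ total at most $\eta$ with probability at least $1/2$. Given such jumps, the remaining $2^k-1$ jumps have a density that is bounded below on bounded sets, uniformly in $M$. So, with probability bounded below, they have the signs required for a mode in $B^*$ and lie within $2^{-k}\eta$ of the jumps of $\bar q$.

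On the resulting event, $f$ is unimodal and $\log(f/\bar q)$ oscillates by at most $2\eta$. Hence $|\log(f/q)|\le3\eta$. The set of such $f$ is closed in $L^1$, and we have shown that its $Q_M$ probability is bounded away from zero. It therefore has positive $Q$ probability. For $Q_M^\downarrow$, take $B^*$ to be the first cell and replace $p_1$ by $p_2$. □

REMARK 1. Each such $q$ is in the Kullback–Leibler support of $Q$, so the posterior is weakly consistent at $q$ [Schwartz (1965)]. We have not proved that the limit point is unique.

**4. Trees that collapse.** Assume now that $\sum4^m/a_m=\infty$. Then $\sigma\to\infty$ and $\ell\to\infty$. By Lemmas 1 and 2,
$$\ell r+\ell^3=o(\sigma). \tag{11}$$
The next lemma says that, wherever the mode is, $\log f$ is close to a tent with slopes $\pm\sigma$. Write $\nu_x=\nu_{\Omega,x}$, and define the events
$$\mathcal L_\eta=\{D(I)\ge\sigma(|I|-\eta)\text{ for all intervals }I\subset\Omega\},$$
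$$\mathcal T_\eta=\{\,|D(I)-\sigma|I||\le\eta\sigma\text{ for all intervals }I\subset\Omega\}.$$

LEMMA 5. *For each $\eta>0$, the following hold uniformly in the modal leaf $x$:*

(i) *for every $K$, $\nu_x(\mathcal L_\eta^c)\le e^{-K\sigma}$ for large $M$;*

(ii) *$\nu_x(\mathcal T_\eta^c)\to0$;*

(iii) *if $\rho=1$ and $\beta>1$, there is $c_\eta>0$ such that $\nu_x(\mathcal T_\eta^c)\le e^{-c_\eta\sigma}$ for large $M$.*

PROOF. We may take $\eta<1/8$.

*Step 1: lower bounds.* Suppose the jumps in a cell of level $l$ have density proportional to $e^{-g}$ with respect to $\mu_l$, where $|g|\le bD$. By Jensen's inequality, the normalizing constant is at least $e^{-b\sigma_l}$. So (6), with $u=\eta\sigma_l$, gives
$$\Pr[D\le(1-2\eta)\sigma_l-r]\le\exp\{-(R\eta a_l-2b)\sigma_l\}. \tag{12}$$
Under $\mu_{l-1}$, this applies to each half of the cell, given all other jumps, with $b=a_l$. Taking $R=3/\eta$, we see that each half has mean at least $(1-2\eta)\sigma_l-r-1/a_1$. Thus
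$$\sigma_l\le\frac{\sigma_{l-1}}{2-4\eta}+Cr.$$
Iterate, use (11), and let $\eta$ be arbitrarily small. For each fixed $k$,
$$\sigma_{k+1}\le\tfrac12\sigma_k+o(\sigma),\qquad \sum_{l=k+1}^{\ell}\sigma_l\le2\sigma_{k+1}+o(\sigma). \tag{13}$$

*Step 2: upper bounds.* Work under $\nu_{B,x}$, with $B$ of fixed level $k$. For a cell $B'$, let $L(B')\ge0$ be the logarithm of the ratio of the maximum of $f$ on $B'$ to its average there. Put $W=\ell+D(V_\ell)$. Then $L(V_m)\le W$ for $k\le m\le\ell$. By Lemma 4, $\mathbb EW\le\ell+C$, and likewise $\mu_l[L]\le\ell+C$ for $l\le\ell$.

Let $\Delta_m$ be the sum of the jumps between the modal leaf and $U_m$, including $e_m$. Then
$$\log\{\mathcal P(V_m)/\mathcal P(U_m)\}=\Delta_m+L(U_m)-L(V_m),$$
and therefore
$$|\chi(Z_{t_m})-\Delta_m-L(U_m)|\le3W,\qquad k<m\le\ell .$$
Fix $l$ with $k<l\le\ell$. Apart from $H_{U_l}$, only the terms at the knots $t_m$ with $m\le l$ involve block $l$. For $m<l$, the sum $\Delta_m$ contains either all of block $l$ or none of it. From that block, $\Delta_l$ contains only $e_l$.

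It follows that, given all other jumps, those inside $U_l$ have density proportional to
$$\exp\{-wD(U_l)-a_lL(U_l)+\epsilon\}$$
with respect to $\mu_l$, where $w\ge0$ is constant and $|\epsilon|\le3\ell a_lW$. Note that $W$ is fixed by this conditioning. Use Jensen's inequality for the normalizing constant. For $v\ge\sigma_l$, the conditional probability of $D(U_l)\ge v$ is at most
$$e^{6\ell a_lW}\,e^{-w(v-\sigma_l)+a_l\mu_l[L]}\,\mu_l[D\ge v]\le e^{C\ell a_lW}\mu_l[D\ge v].$$
Similarly, the conditional density of $e_l$ is proportional to $\exp\{-(w+a_l)e_l+\epsilon\}$, with the same bound on $\epsilon$. Together with (7), these bounds give
$$\Pr[D(U_l)+e_l\ge(1+\eta)\sigma_l+r+C\ell W+2u]\le2e^{-a_lu/4},\qquad u\ge0. \tag{14}$$
Take expectations, sum over $l$ and add $D(V_\ell)$. By (11) and (13), and since $\eta$ is arbitrary,
$$\nu_{B,x}[D]\le2\sigma_{k+1}+o(\sigma). \tag{15}$$

*Step 3: conclusion.* When $x$ is the first leaf, the left side of (15) is $\sigma_k$. With (13), this shows that $\sigma_k=2^{-k}\sigma+o(\sigma)$ for every fixed $k$. It follows that $\nu_x[D]\le\sigma+o(\sigma)$, uniformly in $x$.

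Under $\nu_x$, inequality (12) applies to each level-$k$ cell not containing the mode, given all other jumps, with $b=A_k$ and with $R$ as large as we please. Any interval $I$ contains at least $2^k|I|-3$ such cells. Taking $k$ large proves (i).

By (i) and the bound on $\nu_x[D]$, we have $D/\sigma\to1$ in probability. Applying the lower bounds to the two intervals complementary to $I$ shows that
$$\mathcal L_\eta\cap\{D\le(1+\eta)\sigma\}\subset\mathcal T_{3\eta}.$$
This proves (ii).

For (iii), we have $W=\ell=M$ and $\sum1/a_l<\infty$. Use (14) with $k=0$ and $u=c\eta\sigma/a_l$, and sum over $l$. This gives $\nu_x[D>(1+3\eta)\sigma]\le2Me^{-c\eta\sigma/4}$, and $\log M=o(\sigma)$. Combine this with (i). □

The position of the mode is governed by the functions
$$T_k(x)=\sum_{m=1}^ka_m\operatorname{dist}(x,2^{1-m}\mathbb Z).$$
When they converge, their limit $T$ is in the Takagi class. For $a_m=\rho^m$ with $1<\rho<2$, Mishura and Schied (2019) show that $T$ is maximized at $1/3$ and $2/3$. Han and Schied (2020, Theorem 2.3) show, whenever $\sum2^{-m}a_m<\infty$, that $x$ maximizes $T$ exactly when its binary digits satisfy their *step condition*
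$$(-1)^{\varepsilon_{k+1}}S_k\le0\quad\text{for all }k\ge1,\qquad\text{where } S_k=\sum_{m\le k}(-1)^{\varepsilon_m}a_m. \tag{16}$$
The next proof derives (16) for the mode by a reflection, which works even when the series for $T$ diverges.

THEOREM 2. *Assume (1) and $\sum4^m/a_m=\infty$. Under either $Q_M$ or $Q_M^\downarrow$,*
$$\sup_\theta\big|\sigma^{-1}\log f(\theta)+|\theta-X|\big|\to0\quad\text{in probability}.$$
*Under $Q_M^\downarrow$, $\mathcal P$ converges weakly, in probability, to $\delta_0$. Under $Q_M$, $\mathcal P$ converges in distribution to the random measure that equals $\delta_{1/3}$ or $\delta_{2/3}$, each with probability $1/2$.*

PROOF. On $\mathcal T_\eta$, the function $\log(f/\max f)$ is within $\eta\sigma$ of $-\sigma|\theta-X|$. Since $f$ integrates to 1, it follows that $0\le\log\max f\le\eta\sigma+\log(C\sigma)$. Lemma 5(ii) now gives the first assertion, and shows that $\mathcal P$ concentrates at $X$. Only the position of $X$ under $Q_M$ remains to be found.

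Fix $k$. In this paragraph and the next, implied constants may depend on $k$. On $\mathcal T_\eta$, a cell $B$ of level at most $k$ has
$$\log\mathcal P(B)=-\sigma\operatorname{dist}(X,B)+O(\eta\sigma).$$
Among the $2^{m-1}$ knots of level $m\le k$, those with $X\notin B_t$ therefore have $|Z_t|=\sigma2^{-m}+O(\eta\sigma)$. The remaining one has
$$|Z_t|=\sigma\{2^{-m}-\operatorname{dist}(X,2^{1-m}\mathbb Z)\}+O(\eta\sigma).$$
Summing,
$$\sum_{j(t)\le k}a_{j(t)}\chi(Z_t)=\sigma\{A_k/2-T_k(X)\}+O(\eta\sigma)\qquad\text{on }\mathcal T_\eta. \tag{17}$$

Let $b_k$ be the midpoint of the level-$k$ cell containing $X$. Reflect that cell: replace $y_t$ by $-y_{2b_k-t}$ inside it, and leave all other jumps unchanged. This is an involution of the set of unimodal jump vectors, and it preserves Lebesgue measure. It preserves the sum of the terms of $H$ of level greater than $k$, maps $\mathcal T_\eta$ into $\mathcal T_{O(\eta)}$, and sends $X$ to $2b_k-X$. On this cell $T_k$ is affine with slope $S_k$, computed from the digits of $X$. By (17), the reflection changes $H$ by $2\sigma F_k+O(\eta\sigma)$, where
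$$F_k=S_k(X-b_k)=S_k\sum_{i>k}(\varepsilon_i-\tfrac12)2^{-i}.$$
Given $\zeta>0$, choose $\eta$ small. The reflection then multiplies the density by at least $e^{\zeta\sigma}$ on $\{F_k\le-\zeta\}\cap\mathcal T_\eta$. This event therefore has probability at most $e^{-\zeta\sigma}$, and so $Q_M[F_k\le-\zeta]\to0$.

Each $F_k$ is continuous on the compact space of digit sequences. Hence any limit point of the laws of the digits of $X$ is carried by sequences with $F_k\ge0$ for all $k$. Such a sequence cannot end in all 0's, since then $S_k\to\infty$ while the sum in $F_k$ is negative. Similarly, it cannot end in all 1's. The sum in $F_k$ is thus nonzero and has the sign of $\varepsilon_{k+1}-\frac12$, so (16) holds.

Suppose that $S_k$ has sign $(-1)^{\varepsilon_k}$ and $0<|S_k|\le a_k$, as is true for $k=1$. Then (16) forces $\varepsilon_{k+1}\ne\varepsilon_k$. Since $a_{k+1}>a_k$, the supposition also holds for $k+1$. The digits therefore alternate, and represent $1/3$ or $2/3$. The two probabilities are equal by symmetry. □

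REMARK 2. Some growth condition on $a_m$ is needed. For the Dirichlet process, $a_m\propto2^{-m}$ and the leaf probabilities are exchangeable. The number of leaves to the left of the mode is then Binomial$(2^M-1,1/2)$ under $Q_M$, so $X\to1/2$.

**5. Centering distributions and data.** The uniform density lies on the boundary of the shape constraint. One might hope to avoid collapse by centering the tree at a strictly unimodal density, or by observing data. The next theorem says that, for polynomial parameters with $\sum1/a_m<\infty$, neither centering at a density such as the normal nor a fixed sample prevents it.

Let $G$ have a positive continuous density $g$ on an open interval. The tree with the dyadic quantiles of $G$ as its partition, and centered at $G$, has density $p(\theta)=f(G(\theta))g(\theta)$. Let $\theta_i=G^{-1}((i-\frac12)2^{-M})$ be the medians of its leaves. We condition on the sequence $p(\theta_1),\dots,p(\theta_{2^M})$ being unimodal, and assume that, for some $K$,
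$$\sum_i|\log g(\theta_{i+1})-\log g(\theta_i)|=O(M^K). \tag{18}$$
The normal, logistic and Student distributions satisfy (18) with $K=1$.

THEOREM 3. *Assume (1) with $\rho=1$ and $\beta>1$, and assume (18). Fix $n\ge0$ and observations $\Theta_1,\dots,\Theta_n$ with $0<G(\Theta_i)<1$. Let $\mathcal X$ be the set of maximizers on $[0,1]$ of*
$$T(x)-\sum_{i=1}^n|x-G(\Theta_i)|.$$
*Then $\mathcal X\subset(0,1)$. As $M\to\infty$, the Prokhorov distance from the distribution with density $p$ to the set $\{\delta_{G^{-1}(x)}:x\in\mathcal X\}$ tends to zero in posterior probability. If $n=0$, then $\mathcal X=\{1/3,2/3\}$.*

PROOF. Write $\Psi(x)=\sum|x-G(\Theta_i)|$. The function $T$ is continuous, and $T(x)=T(1-x)\ge A_kx$ for $x\le2^{-k}$. Since $\Psi$ is Lipschitz, $\mathcal X$ is a compact subset of $(0,1)$. The assertion for $n=0$ follows from (16) and the induction in the proof of Theorem 2.

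Let $\tilde f$ be the density on $\Omega$ whose value on leaf $i$ is proportional to $p(\theta_i)$. By (18), its jump vector is a deterministic translate of that of $f$, by a vector of $\ell^1$ norm $O(M^K)$. By (2), this translation changes $H$ by $O(A_MM^K)$, which is $o(\sigma)$ by Lemma 1. Also $|\log(f/\tilde f)|=o(\sigma)$ and $1\le\max\tilde f\le2^M$. The posterior law of $\tilde f$ therefore has a density with respect to $Q_M$ proportional to $e^{o(\sigma)}J$, where the error is uniform and
$$J=\prod_{i=1}^n\frac{\tilde f(G(\Theta_i))}{\max\tilde f}\le1 .$$
From now on $X$, $\mathcal L_\eta$ and $\mathcal T_\eta$ refer to $\tilde f$, and we identify a leaf with its midpoint.

On $\mathcal L_\eta$ we have $J\le e^{-\sigma\Psi(X)+n\eta\sigma}$, and on $\mathcal T_\eta$ we have $J\ge e^{-\sigma\Psi(X)-n\eta\sigma}$. Parts (i) and (ii) of Lemma 5 give, uniformly in $x$,
$$\nu_x[J]=e^{-\sigma\Psi(x)+o(\sigma)}. \tag{19}$$
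For fixed $\zeta>0$, parts (i) and (iii), with $\eta$ small compared with $c_\zeta$, give
$$\nu_x[J;\mathcal T_\zeta^c]\le e^{-\sigma\Psi(x)-c_\zeta\sigma/2}.$$
Hence $\mathcal T_\zeta$ has posterior probability tending to 1, and both $\tilde f$ and $f$ concentrate at $X$.

To locate $X$, let $B$ and $B'$ be distinct cells of fixed level $k$, with the mode in $B$. Exchange the jumps inside $B$ with those inside $B'$. Then reflect $B$ and each cell between the two, and change the signs of the jumps of level at most $k$ between them. The result is unimodal, with its mode in $B'$. This map is injective, preserves Lebesgue measure and the sum of the terms of $H$ of level greater than $k$, and takes $\mathcal T_\eta$ into $\mathcal T_{O(\eta)}$. By (17) and Lemma 5(ii),
$$\frac{Q_M[X\in B]}{Q_M[X\in B']}\le\exp\Big\{\sigma\Big(\sup_BT_k-\inf_{B'}T_k+o(1)\Big)\Big\}.$$
Combine this with (19). Since $T_k\to T$ uniformly and $T$ is continuous, the posterior odds of $B$ against $B'$ are at most
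$$\exp\Big\{\sigma\Big(\sup_B(T-\Psi)-\sup_{B'}(T-\Psi)+\omega_k+o(1)\Big)\Big\},$$
where $\omega_k\to0$ as $k\to\infty$, uniformly in the two cells. Take $k$ large and let $B'$ contain a point of $\mathcal X$. It follows that $X$ lies in any given neighborhood of $\mathcal X$ with posterior probability tending to 1. Finally, $G^{-1}$ is continuous on $(0,1)$. □

EXAMPLE 1. Let $a_m=m^2$. For the nonincreasing tree on $[0,1)$, Lemma 1 shows that the expected logarithm of the ratio of the first height to the last exceeds 13 at depth 15, and exceeds 182 at depth 20.

Now center the tree at the standard normal distribution and condition on unimodality. By Theorem 3 and symmetry, the prior tends to a point mass at $-0.4307\ldots$ or $0.4307\ldots$, the two terciles, each with probability $1/2$. Suppose that $-3$ and $3$ are then observed. The function $\Psi$ is constant, and minimal, between $G(-3)$ and $G(3)$. The posterior therefore concentrates on the same two point masses.

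## REFERENCES

BARLOW, R. E. and PROSCHAN, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, New York.

BOBKOV, S. G. and LEDOUX, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* **10** 1028–1052.

BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

HAN, X. and SCHIED, A. (2020). Step roots of Littlewood polynomials and the extrema of functions in the Takagi class. arXiv:2001.01348.

KLARTAG, B. (2013). Poincaré inequalities and moment maps. *Ann. Fac. Sci. Toulouse Math.* **22** 1–41.

KOLESNIKOV, A. V. and MILMAN, E. (2016). Riemannian metrics on convex sets with applications to Poincaré and log-Sobolev inequalities. *Calc. Var. Partial Differential Equations* **55**, Article 77.

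KRAFT, C. H. (1964). A class of distribution function processes which have derivatives. *J. Appl. Probab.* **1** 385–388.

LAVINE, M. (1994). More aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **22** 1161–1176.

MISHURA, Y. and SCHIED, A. (2019). On (signed) Takagi–Landsberg functions: $p$th variation, maximum, and modulus of continuity. *J. Math. Anal. Appl.* **473** 258–272.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

ZHOU, S., RAY, P., PATI, D. and BHATTACHARYA, A. (2020). Mass-shifting phenomenon of truncated multivariate normal priors. arXiv:2001.09391.
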